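# A characterization of boundary duality for Bregman projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Della Pietra, Della Pietra, and Lafferty stated a duality theorem for Bregman projections in which the data may lie on the boundary of the domain and the dual family is replaced by its Euclidean closure. Bauschke showed that their continuity hypothesis cannot be met, proved the theorem for interior data, and left the boundary case open.

We determine the Legendre functions for which the boundary statement is true, the distance being extended by directional derivatives. It holds, for affine subspaces or equivalently for all translated cones, if and only if the function is strictly convex on its whole domain and *differences* of Bregman distances have boundary limits. For co-finite functions, no other extension of the distance enlarges this class. We also prove that a closed convex set with nonempty interior is the domain of such a function if and only if it is locally nonconical. In particular, the statement fails for every Legendre function whose domain is a nonpolyhedral closed cone. As an application, convergence theorems for bounded Fejér sequences and for bounded orbits of Bregman's method on affine constraints are extended to strictly convex, continuous Legendre functions on closed locally nonconical domains.

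*Keywords:* Bregman distance; Bregman projection; Constraint qualification; Convex duality; Legendre function; Locally nonconical set

## 1. Introduction

Our standing assumptions are that

$$X \text{ is a Euclidean space of dimension } n\geqslant1,\qquad f:X\to\,]-\infty,+\infty] \text{ is Legendre},$$

and we write $C=\operatorname{dom}f$ and $U=\operatorname{int}C$. For $y\in U$, the Bregman distance is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

Let $K$ be a closed convex cone with positive dual cone $K^\oplus$, let $x_0,y_0\in U$, and put

$$R=x_0+K,\qquad S=\{s\in U:\ \nabla f(s)-\nabla f(y_0)\in K^\oplus\}.$$

Bauschke [2] proved that minimizing $D_f(\cdot,y_0)$ over $R$ and minimizing $D_f(x_0,\cdot)$ over $S$ lead to the same point, and that the two optimal values add up to $D_f(x_0,y_0)$. When $K$ is a subspace, this point is the only element of $R\cap S$.

The earlier statement of Della Pietra, Della Pietra, and Lafferty [10] concerns subspaces, but it allows $x_0$ and $y_0$ to lie on the boundary and replaces $S$ by its closure. This is the form needed for boosting and iterative scaling [6,10] when no finite weights are optimal: the iterates stay in $S$, their cluster points lie in $R$, and duality identifies the limit. The argument in [10] assumes that $D_f$ extends continuously to $C\times C$. By [2, Remark 4.4], this is impossible once $C$ contains a boundary point. The same remark asks for duality without a constraint qualification.

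*We determine exactly which Legendre functions satisfy the boundary statement.*

For $x,y\in C$, we use the extension by directional derivatives (see [5]),

$$D(x,y)=f(x)-f(y)-f'(y;x-y)\in[0,+\infty], \tag{1}$$

and we set $\bar S=C\cap\operatorname{cl}S$. If $y_0$ is a boundary point, then $S$ is formed inside the smallest face of $C$ containing $y_0$; see (6). We call $f$ *Legendre up to the boundary* if it is strictly convex on $C$ and

$$\lim_{U\ni y\to x}\big(D_f(x',y)-D_f(x,y)\big)\ \text{ exists in } [-\infty,+\infty],\quad\text{for all } x,x'\in C. \tag{2}$$

Neither term in (2) is required to have a limit by itself.

**Theorem 1.1** (Characterization of the functions). *For a Legendre function $f$, the following are equivalent.*

(a) *$f$ is Legendre up to the boundary.*

(b) *For every closed convex cone $K$ and all $x_0,y_0\in C$ with $D(x_0,y_0)<+\infty$, the problems $\min_{r\in R\cap C}D(r,y_0)$ and $\min_{s\in\bar S}D(x_0,s)$ have the same unique solution, and their values add up to $D(x_0,y_0)$.*

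(c) *For every subspace $K$ and all $x_0,y_0\in C$ with $D(x_0,y_0)<+\infty$, each of the following conditions is satisfied by exactly one $x\in C$, the same for all four:*

- (c1) $x\in R\cap\bar S$;
- (c2) $D(r,s)=D(r,x)+D(x,s)$ *for all* $r\in R\cap C$ *and* $s\in\bar S$;
- (c3) $x$ *minimizes* $D(\cdot,y_0)$ *over* $R\cap C$;
- (c4) $x$ *minimizes* $D(x_0,\cdot)$ *over* $\bar S$.

When $f$ is co-finite, as in [10], the necessity of (a) does not depend on the choice of the extension (1) (Theorem 5.2).

Condition (2) restricts the shape of the domain. Following Akemann, Shell, and Weaver [1], a convex set $C$ is *locally nonconical* if, whenever $x$ and $x+u$ belong to $C$, we have $y+\frac12u\in C$ for all $y\in C$ sufficiently close to $x$. Polyhedra and strictly convex sets are examples, as are their finite products and intersections.

**Theorem 1.2** (Characterization of the closed domains).

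(i) *Suppose the restriction of $f$ to $C$ is continuous. Then $f$ is Legendre up to the boundary if and only if $C$ is locally nonconical and $f$ is Legendre on the affine hull of every face of $C$ of positive dimension.*

(ii) *A closed convex set with nonempty interior is the domain of some function that is Legendre up to the boundary if and only if it is locally nonconical.*

Thus duality holds for suitable functions on many curved domains. It fails for every Legendre function whose domain is the positive semidefinite cone of order at least two.

Boundary duality is classical for the negative entropy [7,9]. Csiszár and Matúš [8] obtained Pythagorean identities without constraint qualification for integral functionals, which include separable functions. Dudík, Schapire, and Telgarsky [11] treat unattained dual optima in a different way, by compactifying the dual space. On the negative side, Weis and Knauf [18] found that the Euclidean closure of a quantum exponential family can be too large. Weis [17] related the continuity of maximum-entropy inference to the openness of the constraint map, and the compact convex sets on which all linear maps are open are the locally nonconical ones [1]. For a continuous, strictly convex function on a compact domain, these two results essentially account for condition (c1). Our contribution is the characterization of the full duality for arbitrary Legendre functions, its extension to cones, and the construction behind Theorem 1.2(ii).

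The usual convergence theory for Bregman methods assumes that $D_f(x,y)\to0$ as $y\to x$; see [3]. For continuous functions on compact domains, Pauwels [14] showed that this forces the domain to be a polytope. We obtain convergence on all locally nonconical domains in his setting, for strictly convex $f$.

Section 2 collects the tools. Sections 3 and 4 prove duality for cones and for subspaces, and Section 5 proves the converse. Section 6 treats the domain, and Section 7 the algorithms. Our notation follows [15].

## 2. Tools

### 2.1. Known facts

**Fact 2.1.**

(i) *A proper lower semicontinuous convex function is essentially smooth if and only if it has at most one subgradient at each point* [15, Theorem 26.1].

(ii) *$\nabla f$ is continuous on $U$. If $x\in\operatorname{bdry}C$, then $\|\nabla f(y)\|\to+\infty$ as $U\ni y\to x$, and $\langle\nabla f(x+t(b-x)),b-x\rangle\to-\infty$ as $t\downarrow0$ for every $b\in U$* [15, Sections 25 and 26].

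(iii) *Let $g$ be proper and convex, and $x\in\operatorname{dom}g$. Then $-g'(x;-u)\leqslant g'(x;u)$ for all $u$. If $\partial g(x)=\emptyset$, then both sides equal $-\infty$ whenever $x+u\in\operatorname{ri}\operatorname{dom}g$* [15, Theorems 23.1 and 23.3].

(iv) *For $y_0\in U$, the function $D_f(\cdot,y_0)$ has compact sublevel sets* [3, Theorem 3.7].

(v) *If $x_0,y_0\in U$, then $D_f(\cdot,y_0)$ has a unique minimizer $\bar x$ over $R$, and $\bar x\in S$. If $K$ is a subspace, then $D_f(r,y_0)=D_f(r,\bar x)+D_f(\bar x,y_0)$ for all $r\in R$* [2, Theorems 3.1 and 4.1].

### 2.2. Faces

A direction $u$ is *feasible* at $y\in C$ if $y+\varepsilon u\in C$ for some $\varepsilon>0$. Let $L_y$ be the subspace of all $u$ such that both $u$ and $-u$ are feasible at $y$. Then $F_y=C\cap(y+L_y)$ is the smallest face of $C$ containing $y$. We have $y\in\operatorname{ri}F_y$, and $x\in F_y$ implies $F_x\subseteq F_y$.

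For a face $F$, let $f_F$ be the restriction of $f$ to $\operatorname{aff}F$. It is lower semicontinuous and has domain $F$.

**Definition 2.2.** The function $f$ is *Legendre on faces* if $f_F$ is Legendre for every face $F$ of positive dimension.

**Lemma 2.3.** *The function $f$ is Legendre on faces if and only if it is strictly convex on $C$ and*

$$f'(x;-u)=-f'(x;u)\quad\text{whenever $u$ is feasible at } x\in C. \tag{3}$$

*In that case, the following hold for $x,y\in C$.*

(i) *$f'(y;\cdot)$ is finite and linear on $L_y$, and it equals $-\infty$ at all other feasible directions.*

(ii) *$D(x,y)<+\infty$ if and only if $x\in F_y$, and $D(x,y)=0$ if and only if $x=y$.*

**Proof.** Assume strict convexity and (3). On $L_y$, the function $f'(y;\cdot)$ is finite, sublinear and odd, hence linear. If $u\notin L_y$ is feasible, then $f'(y;-u)=+\infty$, so $f'(y;u)=-\infty$. This proves (i), and (ii) follows.

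By (i), $f_F$ is differentiable on $\operatorname{ri}F$. If $y\in F\setminus\operatorname{ri}F$ and $b\in\operatorname{ri}F$, then $b-y\notin L_y$, so $f_F$ has no subgradient at $y$. Hence $f_F$ is Legendre.

Conversely, let $f$ be Legendre on faces, and let $x$ and $x+u$ be distinct points of $C$. The open segment between them lies in the relative interior of $F=F_{x+u/2}$, which gives strict convexity. If $x\in\operatorname{ri}F$, then (3) follows from the differentiability of $f_F$. Otherwise, it follows from Fact 2.1(iii) applied to $f_F$. □

### 2.3. Boundary values of the gradient

**Lemma 2.4.** *Let $x\in C$, $u\in X$ and $c\in\mathbb R$. Suppose $\langle\nabla f,u\rangle\leqslant c$ on $N\cap U$, where $N$ is an open set containing $[x,x+u]$. Then $f(x+u)\leqslant f(x)+c$. If $x\in U$, then $x+u\in U$.*

**Proof.** Let $x\in U$. If the segment reached the boundary, then $\langle\nabla f,u\rangle$ would tend to $+\infty$ along it, by Fact 2.1(ii). So the segment lies in $U$, and integration gives the inequality.

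For general $x$, fix $b\in U$ and put $x_\tau=(1-\tau)x+\tau b$. For small $\tau>0$, the first case gives

$$f(x_\tau+u)\leqslant(1-\tau)f(x)+\tau f(b)+c.$$

Now let $\tau\downarrow0$ and use lower semicontinuity. □

For $x\in C$ and $u\in X$, put

$$m(x,u)=\liminf_{U\ni y\to x}\langle\nabla f(y),u\rangle,\qquad M(x,u)=\limsup_{U\ni y\to x}\langle\nabla f(y),u\rangle .$$

**Lemma 2.5.** *We have*

$$m(x,u)\leqslant-f'(x;-u)\leqslant f'(x;u)\leqslant M(x,u). \tag{4}$$

*If $m(x,u)<c<M(x,u)$, then $x$ lies in the closure of $\{y\in U:\langle\nabla f(y),u\rangle=c\}$.*

**Proof.** If $M(x,u)<c$, then Lemma 2.4 gives $f(x+\varepsilon u)\leqslant f(x)+\varepsilon c$ for small $\varepsilon>0$. This proves the last inequality in (4). The first follows on replacing $u$ by $-u$, and the middle one is Fact 2.1(iii). For the final assertion, apply the intermediate value theorem on the intersection of $U$ with a small ball centered at $x$. □

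**Definition 2.6.** The function $f$ is *boundary regular* if $M(x,u)=f'(x;u)$ whenever $u$ is feasible at $x\in C$.

**Lemma 2.7.** *Condition* (2) *holds if and only if $f$ is boundary regular and satisfies* (3). *In that case,*

$$\lim_{U\ni y\to x}\langle\nabla f(y),u\rangle=f'(x;u)\quad\text{whenever $u$ is feasible at } x\in C. \tag{5}$$

*Consequently, $f$ is Legendre up to the boundary if and only if it is boundary regular and Legendre on faces. This property passes to $f_F$ for every face $F$ of positive dimension.*

**Proof.** We have

$$D_f(x+u,y)-D_f(x,y)=f(x+u)-f(x)-\langle\nabla f(y),u\rangle .$$

So (2) says that $m(x,u)=M(x,u)$ for all feasible $u$. By (4), this implies boundary regularity, (3) and (5).

Conversely, assume boundary regularity and (3), and let $u$ be feasible at $x$. If $-u$ is also feasible, then

$$m(x,u)=-M(x,-u)=-f'(x;-u)=f'(x;u)=M(x,u).$$

If not, then $M(x,u)=f'(x;u)=-\infty$. Thus (2) holds, and Lemma 2.3 gives the stated consequence.

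Finally, let $x,x+u\in F$. For $y\in\operatorname{ri}F$, we have $u\in L_y$, so $f'(y;u)=\lim_{U\ni z\to y}\langle\nabla f(z),u\rangle$. Combining this with (5) at $x$ shows that $f'(y;u)\to f'(x;u)$ as $y\to x$ in $\operatorname{ri}F$. This is (2) for $f_F$. □

The next lemma holds for every Legendre function.

**Lemma 2.8.** *Let $x_0\in C$ and $y_0\in U$. Then some minimizer of $D_f(\cdot,y_0)$ over $R$ belongs to $\bar S$.*

**Proof.** A minimizer $p$ exists by Fact 2.1(iv). For $0<\tau<1$, the point $x_\tau=(1-\tau)x_0+\tau y_0$ lies in $U$. By Fact 2.1(v), the minimizer $s_\tau$ over $x_\tau+K$ lies in $S$. Since $(1-\tau)p+\tau y_0\in x_\tau+K$, convexity gives

$$D_f(s_\tau,y_0)\leqslant(1-\tau)D_f(p,y_0).$$

By Fact 2.1(iv), $(s_\tau)$ has a cluster point as $\tau\downarrow0$. This point lies in $R\cap\bar S$ and is a minimizer. □

## 3. Boundary duality for a translated cone

In this section and the next,

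- $f$ is Legendre up to the boundary;
- $K$ is a closed convex cone;
- $x_0,y_0\in C$ satisfy $D(x_0,y_0)<+\infty$, and $R=x_0+K$.

For any Legendre function and any $y_0\in C$, the dual set is defined by

$$S=\{s\in\operatorname{ri}F_{y_0}:\ f'(s;k)\geqslant f'(y_0;k)\ \text{ for all } k\in K\cap L_{y_0}\},\qquad \bar S=C\cap\operatorname{cl}S. \tag{6}$$

For $y_0\in U$, this is the set from Section 1. For the negative entropy and a subspace $K$, it is the exponential family $\{y_0e^{v}:v\in K^\perp\}$, with coordinatewise operations, even when $y_0$ has zero entries.

**Theorem 3.1** (Boundary duality for a translated cone). *There is a point $\bar x\in R\cap\bar S$ such that*

(i) $D(r,y_0)\geqslant D(r,\bar x)+D(\bar x,y_0)$ *for all* $r\in R\cap C$;

(ii) $D(x_0,s)\geqslant D(x_0,\bar x)+D(\bar x,s)$ *for all* $s\in\bar S$;

(iii) $D(x_0,y_0)=D(x_0,\bar x)+D(\bar x,y_0)$.

*In particular, $\bar x$ is the unique minimizer of $D(\cdot,y_0)$ over $R\cap C$ and of $D(x_0,\cdot)$ over $\bar S$.*

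**Proof.** Let $F=F_{y_0}$. By Lemma 2.3, $x_0\in F$ and $D(\cdot,y_0)=+\infty$ on $C\setminus F$. Moreover, $\bar S\subseteq F$ and $R\cap\operatorname{aff}F=x_0+(K\cap L_{y_0})$. If $F$ is a point, then $\bar x=y_0$ has all the stated properties. Otherwise, Lemma 2.7 allows us to replace $f$ by $f_F$ and $K$ by $K\cap L_{y_0}$. We may therefore assume that $y_0\in U$. After subtracting a linear function, we may also assume that $\nabla f(y_0)=0$, so that $D(\cdot,y_0)=f-f(y_0)$.

Let $\bar x\in R\cap\bar S$ be given by Lemma 2.8. Minimality gives $f'(\bar x;r-\bar x)\geqslant0$ for all $r\in R\cap C$, which is (i). By Lemma 2.3(i), it also gives $r-\bar x\in L_{\bar x}$.

In particular, $k:=\bar x-x_0$ belongs to $K\cap L_{\bar x}$. Hence $\bar x\pm\varepsilon k\in R\cap C$ for small $\varepsilon>0$, and so $f'(\bar x;\pm k)=0$. Thus $D(x_0,\bar x)=f(x_0)-f(\bar x)$, which is (iii).

For (ii), take $s\in\bar S$ with $D(x_0,s)<+\infty$. Then $x_0-s\in L_s$, so $w=s-\varepsilon(x_0-s)$ lies in $C$ for some $\varepsilon>0$. Therefore

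$$s+\frac{\varepsilon}{1+\varepsilon}\,k=\frac{w+\varepsilon\bar x}{1+\varepsilon}\in C,$$

and $k$ is feasible at $s$. Choose $s_j\in S$ with $s_j\to s$. By (5),

$$f'(s;k)=\lim_j\langle\nabla f(s_j),k\rangle\geqslant0 .$$

Lemma 2.3(i) now shows that $k\in L_s$, and the linearity of $f'(s;\cdot)$ on $L_s$ gives

$$D(x_0,s)=D(x_0,\bar x)+D(\bar x,s)+\lim_j\langle\nabla f(s_j),k\rangle. \tag{7}$$

This proves (ii). Both optimal values are finite by (iii), so uniqueness follows from Lemma 2.3(ii). □

**Remark 3.2** (Lower semicontinuous hull). Let $x,s\in C$. By (5), $D_f(x,y)-D_f(s,y)\to D(x,s)$ as $U\ni y\to s$. Also, $D_f(s,y)\to0$ when $y$ approaches $s$ along a segment from a point of $U$. Hence $D(x,s)=\liminf_{U\ni y\to s}D_f(x,y)$.

**Example 3.3.**

(i) *If no nondegenerate segment of $C$ lies in $\operatorname{bdry}C$, then every Legendre function with domain $C$ is Legendre up to the boundary.*

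Indeed, every nondegenerate segment of $C$ meets $U$, which gives strict convexity. Let $x\in C\setminus U$, and let $u\neq0$ be feasible at $x$. After rescaling $u$, we have $f\leqslant\beta$ on a closed ball of some radius $\delta>0$ around $x+u$. The gradient inequality gives

$$\beta\geqslant f(y)+\langle\nabla f(y),u\rangle+(\delta-\|x-y\|)\,\|\nabla f(y)\| .$$

So $\langle\nabla f(y),u\rangle\to-\infty$ as $y\to x$, and (2) holds. This covers all Legendre functions of one variable, the function $-\sqrt{1-\|x\|^2}$, and the negative von Neumann entropy on $2\times2$ density matrices.

(ii) *Let $f_1,\dots,f_q$ be Legendre up to the boundary, and let $A_1,\dots,A_q$ be affine maps whose linear parts have trivial common kernel. If some $b$ satisfies $A_ib\in\operatorname{int}\operatorname{dom}f_i$ for all $i$, then $\sum_if_i\circ A_i$ is Legendre up to the boundary.*

The sum is strictly convex on its domain. It is essentially smooth by Fact 2.1(i) and the subdifferential calculus [15, Theorems 23.8 and 23.9]. The limits (5) of the summands lie in $[-\infty,+\infty[$, so they may be added.

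## 4. Boundary duality for an affine subspace

We keep the assumptions of Section 3 and suppose in addition that

- $K$ is a linear subspace.

**Theorem 4.1** (Boundary duality for an affine subspace). *Each of the conditions* (c1)–(c4) *of Theorem 1.1 characterizes the point $\bar x$ of Theorem 3.1.*

**Proof.** Theorem 3.1 covers (c3) and (c4). We next show that $\bar x$ satisfies (c2). Let $r\in R\cap C$ and $s\in\bar S$.

If $r\notin F_{y_0}$, then $D(r,s)=D(r,\bar x)=+\infty$, because $F_s$ and $F_{\bar x}$ are contained in $F_{y_0}$.

If $r\in F_{y_0}$, then we may take $x_0=r$ without changing $R$, $S$ or $\bar x$. When $D(r,s)<+\infty$, the required identity is (7), whose last term vanishes because $\pm k\in K$. When $D(r,s)=+\infty$, we have $r\notin F_s$, whereas $r\in F_{\bar x}$ by Theorem 3.1(iii). Hence $\bar x\notin F_s$ and $D(\bar x,s)=+\infty$. So $\bar x$ satisfies (c2).

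If $x$ satisfies (c2), then $r=s=\bar x$ gives $0=D(\bar x,x)+D(x,\bar x)$, so $x=\bar x$. If $x\in R\cap\bar S$, then the identity for $\bar x$ with $r=s=x$ gives the same conclusion. □

**Remark 4.2** (Stability). Suppose $C$ is compact and $y_0\in U$. By (c1), the orthogonal projector onto $K^\perp$ maps the compact set $\bar S$ bijectively, hence homeomorphically, onto the image of $C$. Thus $\bar x$ depends continuously on $x_0\in C$.

## 5. The converse

From now on, $f$ is again an arbitrary Legendre function. We begin with the principle used by the algorithms of [6,10], namely that feasible limits of the dual family are optimal.

**Theorem 5.1** (Feasible limits). *The following are equivalent.*

(i) *$f$ is boundary regular.*

(ii) *For every affine subspace $R$ meeting $C$ and every $y_0\in U$, each point of $R\cap\bar S$ minimizes $D_f(\cdot,y_0)$ over $R$.*

(iii) *Statement* (ii) *holds for lines.*

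*These conditions hold if $R\cap\bar S$ is a singleton for every line $R$ meeting $C$ and every $y_0\in U$.*

**Proof.** (i) ⇒ (ii). Let $s\in R\cap\bar S$, $r\in R\cap C$ and $u=r-s$. The function $\langle\nabla f,u\rangle$ is constant on $S$. Hence

$$\langle\nabla f(y_0),u\rangle\leqslant M(s,u)=f'(s;u)\leqslant f(r)-f(s),$$

that is, $D_f(s,y_0)\leqslant D_f(r,y_0)$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose $u$ is feasible at $x$ and $f'(x;u)<c<M(x,u)$. By Lemma 2.5, $x$ lies in the closure of $\{y\in U:\langle\nabla f(y),u\rangle=c\}$. Choose $y_0$ in this set. The set is then the dual set $S$ for the line $R=x+\mathbb Ru$, so $x\in R\cap\bar S$. But the derivative of $D_f(\cdot,y_0)$ at $x$ in the direction $u$ is $f'(x;u)-c<0$, which contradicts (iii).

The last assertion follows from Lemma 2.8. □

In the next result, no regularity is required of the function $E$ that plays the role of the extended distance.

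**Theorem 5.2** (Arbitrary extensions). *Suppose there is a function $E:C\times C\to[0,+\infty]$ with the following property. For every line $R$ meeting $C$ and every $y_0\in U$, the set $R\cap\bar S$ is a singleton $\{\bar x\}$ and*

$$D_f(r,y_0)=E(r,\bar x)+D_f(\bar x,y_0)\quad\text{for all } r\in R\cap C. \tag{8}$$

*Then* (2) *holds. If, in addition, $f$ is co-finite and $E(x,y)>0$ for $x\neq y$, then $f$ is Legendre up to the boundary.*

**Proof.** By Theorem 5.1, $f$ is boundary regular. Suppose (3) fails, so that $-f'(x;-u)<f'(x;u)$ for some $x,x+u\in C$. Choose two numbers $c_1\neq c_2$ strictly between these values, and let $R=x+\mathbb Ru$.

By Lemma 2.5, there is $y_i\in U$ with $\langle\nabla f(y_i),u\rangle=c_i$, and $x$ lies in the closure of the corresponding dual set. So $\bar x=x$ for both choices $y_0=y_i$. Now (8) gives

$$E(x+u,x)=f(x+u)-f(x)-c_i\qquad(i=1,2),$$

a contradiction. Hence (3) holds, and Lemma 2.7 yields (2).

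Under the additional assumptions, suppose $f$ is affine on a nondegenerate segment $[x,x+u]\subseteq C$. Since $\nabla f(U)=X$, some $y_0\in U$ satisfies $\langle\nabla f(y_0),u\rangle=f(x+u)-f(x)$. The whole segment then minimizes $D_f(\cdot,y_0)$ over $x+\mathbb Ru$. But (8) shows that $\bar x$ is the only minimizer. So $f$ is strictly convex on $C$. □

**Proof of Theorem 1.1.** Theorems 3.1 and 4.1 show that (a) implies (b) and (c).

Assume (b) or (c). Taking $K=X$ and $x_0=y_0=y$ shows that $y$ is the only minimizer of $D(\cdot,y)$ over $C$. Thus $D(x,y)>0$ for $x\neq y$, and $f$ is strictly convex on $C$.

It remains to verify the first hypothesis of Theorem 5.2 with $E=D$. Under (c), it follows from (c1) and from (c2) with $s=y_0$.

Under (b), fix a line $R$ meeting $C$ and a point $y_0\in U$. The common solution $\bar x$ lies in $R\cap\bar S$, and it does not depend on the choice of $x_0\in R\cap C$. If $x\in R\cap\bar S$, take $x_0=x$. Then $x$ minimizes $D(x_0,\cdot)$ over $\bar S$, so $x=\bar x$. Finally, the formula for the sum of the values, with $x_0=r$, is (8). □

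**Example 5.3** (A kink on the boundary). On the half-plane $\mathbb R\times[0,+\infty[$, let

$$f(\xi,\eta)=\xi^2+\eta^2+\sqrt{\xi^2+\eta^2}-\sqrt\eta .$$

This function is Legendre, co-finite, strictly convex, and continuous on its polyhedral domain. By Proposition 6.1 below and Theorem 5.1, $R\cap\bar S$ is a singleton for every affine subspace $R$ meeting $C$ and every $y_0\in U$. However, $f(\xi,0)=\xi^2+|\xi|$ violates (3). So no extension of $D_f$ satisfies the Pythagorean identity (8).

## 6. The shape of the domain

**Proposition 6.1.**

(i) *If $f$ is boundary regular, then $C$ is locally nonconical. Moreover, if $x,x+u\in C$, then $y+\frac12u\in U$ for all $y\in U$ near $x$.*

(ii) *If $C$ is locally nonconical and the restriction of $f$ to $C$ is continuous, then $f$ is boundary regular.*

**Proof.** Let $x,x+u\in C$.

(i) At every $p\in[x,x+\frac12u]$, we have $M(p,u)=f'(p;u)<+\infty$. By compactness, $\langle\nabla f,u\rangle$ is bounded above on $N\cap U$ for some open set $N\supseteq[x,x+\frac12u]$. For $y\in C$ near $x$, the segment $[y,y+\frac12u]$ lies in $N$, and Lemma 2.4 applies.

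(ii) We argue as in Tseng and Bertsekas [16, Lemma 1]. For $0<\theta\leqslant\frac12$ and $y\in U$ near $x$, we have $y+\theta u\in C$ and

$$\theta\langle\nabla f(y),u\rangle\leqslant f(y+\theta u)-f(y).$$

Letting $y\to x$ and then $\theta\downarrow0$ gives $M(x,u)\leqslant f'(x;u)$. The reverse inequality is part of (4). □

Together with Lemma 2.7, this proves Theorem 1.2(i) and the necessity in Theorem 1.2(ii). For sufficiency, we need one function that is smooth and steep on every face, although there may be uncountably many faces. We first build a nonconvex function with these properties and then take its convex hull. The fact that convex hulls inherit differentiability through their contact points is well known; see [4].

**Fact 6.2** [12, Section X.1.5]. *Let $h:X\to\,]-\infty,+\infty]$ be proper and lower semicontinuous, with $h(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$. Then its convex hull*

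$$h_0(x)=\inf\Big\{\sum_i\lambda_ih(p_i):\ x=\sum_i\lambda_ip_i,\ \lambda_i>0,\ \sum_i\lambda_i=1\Big\},$$

*with finite sums, is lower semicontinuous, and the infimum is attained whenever it is finite.*

**Theorem 6.3** (Existence). *Every closed, convex, locally nonconical set $C$ with nonempty interior is the domain of a co-finite function that is Legendre up to the boundary and continuous on $C$.*

**Proof.** Applying the definition repeatedly to the remaining half of a segment gives

$$x,x+u\in C,\ \ 0\leqslant\theta<1\quad\Longrightarrow\quad y+\theta u\in C\ \text{ for all } y\in C \text{ near } x. \tag{9}$$

*Step 1: concave functions that detect the dimension of a face.* For $u\in X$ and $x\in C$, put

$$\rho_u(x)=\max\{t\in[0,1]:\ x\pm tu\in C\}.$$

This function is concave because $C$ is convex. It is upper semicontinuous because $C$ is closed, and lower semicontinuous by (9). It is positive exactly when $u\in L_x$.

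For $1\leqslant k\leqslant n$, let $G_k=\{x\in C:\dim L_x\geqslant k\}$. This is the union of the relatively open sets $\{\min_{i\leqslant k}\rho_{u_i}>0\}$ over all linearly independent $u_1,\dots,u_k$. By Lindelöf's theorem, countably many of these sets cover $G_k$. Add the corresponding minima with weights $2^{-j}$, $j\geqslant1$. The result is a continuous concave function $\psi_k:C\to[0,1]$ with $\{\psi_k>0\}=G_k$.

*Step 2: a smooth and steep function.* The set $O_k=X\setminus(C\setminus G_k)$ is open. Each of its points has a neighborhood $V$ such that some positive constant lies between $\frac12\psi_k$ and $2\psi_k$ on $V\cap G_k$. A partition of unity therefore gives a smooth positive function $g_k$ on $O_k$ with

$$\tfrac12\psi_k\leqslant g_k\leqslant2\psi_k\quad\text{on } G_k .$$

Set $g_k=0$ on $C\setminus G_k$. Then $g_k$ is continuous on $C$. Define

$$h(x)=\|x\|^2-\sum_{k=1}^n\sqrt{g_k(x)}\quad(x\in C),\qquad h(x)=+\infty\quad(x\notin C).$$

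Let $F$ be a face of dimension $d\geqslant1$. For $k>d$, the function $g_k$ vanishes on $F$. For $k\leqslant d$, we have $\operatorname{ri}F\subseteq G_k$. Hence $h|_F$ is smooth on $\operatorname{ri}F$.

Now let $p\in F\setminus\operatorname{ri}F$, $b\in\operatorname{ri}F$ and $p_t=p+t(b-p)$. Then $g_d(p)=0$, while the concavity of $\psi_d$ gives $g_d(p_t)\geqslant\frac12t\psi_d(b)$, with $\psi_d(b)>0$. For every other $k$, either $g_k(p)=0$ or $\sqrt{g_k}$ is smooth near $p$. Thus

$$h(p_t)\leqslant h(p)+O(t)-\sqrt{t\psi_d(b)/2}\qquad(t\downarrow0).$$

So an affine minorant of $h|_F$ can touch it only at points of $\operatorname{ri}F$, and its slope is then the gradient of $h|_F$ at any such point.

*Step 3: the convex hull.* Let $h_0$ be as in Fact 6.2. Its domain is $C$. Let $F$ be a face of positive dimension, let $x\in F$, and fix an optimal representation $x=\sum_i\lambda_ip_i$. All the points $p_i$ lie in $F$.

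Suppose $\alpha$ is affine on $\operatorname{aff}F$, with $\alpha\leqslant h_0$ on $F$ and $\alpha(x)=h_0(x)$. Then $\alpha\leqslant h$ on $F$ and $\sum_i\lambda_i(h(p_i)-\alpha(p_i))=0$. So $\alpha$ touches $h|_F$ at $p_1$, and Step 2 determines its slope. Hence the restriction of $h_0$ to $\operatorname{aff}F$ has at most one subgradient at each point. By Fact 2.1(i), it is essentially smooth. It follows that

$$f=h_0+\|\cdot\|^2$$

is Legendre on faces, and in particular Legendre. It is co-finite because it grows at least quadratically.

*Step 4: continuity.* Let $x\in C$ have the optimal representation $x=\sum_i\lambda_ip_i$, and let $0\leqslant\theta<1$. By (9), for $y\in C$ near $x$, the points $y+\theta(p_i-x)$ lie in $C$. Their mean with weights $\lambda_i$ is $y$. Since $h$ is continuous on $C$,

$$\limsup_{C\ni y\to x}h_0(y)\leqslant\sum_i\lambda_i\,h\big(x+\theta(p_i-x)\big).$$

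The right side tends to $h_0(x)$ as $\theta\uparrow1$. Hence $f$ is continuous on $C$, and Theorem 1.2(i) applies. □

The proof of Theorem 1.2 is now complete.

**Corollary 6.4** (Domains on which duality always fails). *Let $f$ be any Legendre function whose domain is one of the following:*

(i) *a closed convex cone that is not polyhedral;*

(ii) *the set of $q\times q$ density matrices, $q\geqslant3$, viewed in its affine hull;*

(iii) *the set of Hermitian $q\times q$ matrices, $q\geqslant2$, with spectrum in a nondegenerate interval that contains at least one of its endpoints.*

*Then, for some line $R$ and some $y_0\in U$, the set $R\cap\bar S$ contains a point that does not minimize $D_f(\cdot,y_0)$ over $R$.*

**Proof.** By Theorem 5.1 and Proposition 6.1(i), it suffices to show that $C$ is not locally nonconical.

(i) Intersecting with the orthogonal complement of the lineality space, we may assume that $C$ is pointed. It has infinitely many extreme rays. So there are unit generators $e_j$ of extreme rays with $e_j\to x$ and $e_j\neq x$. Take $u=-x$. If $e_j-\frac12x\in C$, then extremality forces $x=e_j$, a contradiction.

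(ii) Take $x=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$ and $u=\operatorname{diag}(-\frac12,\frac12,0,\dots,0)$. Conjugate $x$ by a rotation through a small angle $\theta\neq0$ in the first and third coordinates. The resulting matrix $x_\theta$ has a unit null vector $w$ with $\langle uw,w\rangle=-\frac12\sin^2\theta$. Hence $x_\theta+\frac12u\notin C$.

(iii) By symmetry, assume that the interval contains its left endpoint $a$, and let $b$ be an interior point. Take $x=\operatorname{diag}(b,a,b,\dots,b)$ and $u=\operatorname{diag}(a-b,0,\dots,0)$, and rotate in the first two coordinates. Then $x_\theta+\frac12u$ has an eigenvalue at most $a-\frac12(b-a)\sin^2\theta<a$. □

**Remark 6.5** (Matrix entropies). Let $f=\operatorname{tr}\varphi(\cdot)$ be Legendre on the Hermitian matrices of size at least two. By Corollary 6.4(iii) and Example 3.3(i), boundary duality holds if and only if $\operatorname{dom}\varphi$ is open. In particular, the matrix version of the duality theorem proposed in [13] cannot hold for the von Neumann entropy if the closure is understood in the Euclidean sense. Corollary 6.4(ii) shows that the phenomenon found in [18] is caused by the state space, and that no choice of entropy with this domain removes it.

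**Remark 6.6** (Polyhedra). If $C$ is a polyhedron, then $f$ is automatically continuous on $C$ [15, Theorems 10.2 and 20.5]. So duality holds exactly when $f$ is Legendre on faces.

## 7. Convergence of algorithms

In this section,

- $f$ is boundary regular and strictly convex on $C$.

These assumptions hold if $f$ is Legendre up to the boundary. They also hold if $f$ is strictly convex and continuous on a locally nonconical domain.

**Lemma 7.1.** *Let $(y_j)$ and $(y_j')$ be sequences in $U$ converging to distinct points $x$ and $x'$ of $C$. Then*

$$\liminf_j\,\langle\nabla f(y_j')-\nabla f(y_j),\,x'-x\rangle>0 .$$

**Proof.** With $u=x'-x$, we have

$$M(x,u)=f'(x;u)<f(x')-f(x)<-f'(x';-u)=m(x',u).\qquad\square$$

**Theorem 7.2** (Convergence). *Let $(y_j)_{j\geqslant0}$ be a bounded sequence in $U$.*

(i) *Let $R$ be an affine subspace. If all $y_j$ lie in $S$ and all cluster points lie in $R\cap C$, then $(y_j)$ converges to the Bregman projection of $y_0$ onto $R$.*

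(ii) *If all cluster points lie in a set $Z\subseteq C$, and $D_f(z,y_j)$ has a finite limit for every $z\in Z$, then $(y_j)$ converges.*

(iii) *Suppose $C$ is closed. Let $R_1,\dots,R_q$ be affine subspaces, each meeting $U$, whose intersection $R$ meets $C$. Suppose $y_{j+1}$ is the Bregman projection of $y_j$ onto $R_{i(j)}$, where every index occurs infinitely often. Then $(y_j)$ converges to the Bregman projection of $y_0$ onto $R$.*

**Proof.** (i) By Theorem 5.1, every cluster point is a minimizer. The minimizer is unique by strict convexity.

(ii) Let $x$ and $x'$ be cluster points. Since $D_f(x',y_j)-D_f(x,y_j)$ has a finite limit, so does $\langle\nabla f(y_j),x'-x\rangle$. Lemma 7.1 gives $x=x'$.

(iii) Fix $r\in R\cap C$. By Fact 2.1(v),

$$D_f(r,y_j)=D_f(r,y_{j+1})+D_f(y_{j+1},y_j),$$

so $D_f(y_{j+1},y_j)\to0$. Also, $\nabla f(y_{j+1})-\nabla f(y_j)$ is orthogonal to the direction space of $R_{i(j)}$. In particular, all $y_j$ lie in the dual set $S$ of $R$ and $y_0$.

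We claim that $y_{j+1}-y_j\to0$. Otherwise, along a subsequence, $y_j\to x$ and $y_{j+1}\to x+u$ with $u\neq0$. By Proposition 6.1(i), the points $w_j=y_{j+1}-\frac12u$ eventually lie in $U$. We have

$$D_f(y_{j+1},y_j)=D_f(y_{j+1},w_j)+D_f(w_j,y_j)+\langle\nabla f(w_j)-\nabla f(y_j),\tfrac12u\rangle .$$

By Lemma 7.1, the right side has a positive lower limit. This contradiction proves the claim.

Put $I(x)=\{i:x\in R_i\}$, and choose a cluster point $x$ for which $I(x)$ has the fewest elements. Suppose $(y_j)$ does not converge to $x$. Choose a closed ball $B$ of radius $\varepsilon>0$ around $x$ that misses every $R_i$ with $i\notin I(x)$ and that the sequence leaves infinitely often.

Take $y_{j_\nu}\in B$ with $j_\nu\to\infty$ and $y_{j_\nu}\to x$. Let $l_\nu\geqslant j_\nu$ be the last index before the next exit from $B$. By the claim, we may assume that $y_{l_\nu}\to x'$ with $\|x'-x\|=\varepsilon$. Then $I(x')\subseteq I(x)$, so $I(x')=I(x)$ by minimality.

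Every projection producing $y_{j_\nu+1},\dots,y_{l_\nu}$ is onto some $R_i$ with $i\in I(x)$, and $x'-x$ is parallel to each of these subspaces. Hence

$$\langle\nabla f(y_{l_\nu})-\nabla f(y_{j_\nu}),\,x'-x\rangle=0,$$

contrary to Lemma 7.1. Thus $y_j\to x$. Since every index occurs infinitely often, $x\in R$, and (i) applies. □

**Remark 7.3** (Comparison with the classical hypothesis). Suppose that $D_f(x,y)\to0$ as $U\ni y\to x$, for every $x\in C$. For $x+u\in C$ and $0<\theta\leqslant1$, we have

$$0\leqslant D_f(x+\theta u,y)=D_f(x,y)+f(x+\theta u)-f(x)-\theta\langle\nabla f(y),u\rangle .$$

Letting $y\to x$ and $\theta\downarrow0$ shows that $f$ is boundary regular. So boundary regularity is implied by the classical hypothesis.

Now let $C$ be compact, and let $f$ be continuous and strictly convex on $C$. The classical hypothesis holds only when $C$ is a polytope [14, Theorem 1], whereas Theorem 7.2 applies whenever $C$ is locally nonconical. Boundedness is then automatic. The hypothesis of Theorem 7.2(ii) is the Fejér property of [14, Definition 1]. Consequently, under the assumptions on objectives and step sizes listed in [14, Section 1.2], the iterates of mirror descent, of the Bregman gradient method and of the Bregman proximal method converge on all such domains.
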